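\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}

\title{Tight Limits on Partitioning and Unfolding in Pinwheel Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computer proofs of pinwheel density bounds, and the fast solver of Mishra, Rho, and Kleinberg, shrink an instance by merging jobs that can take turns in one slot. We determine how far this idea can go. Let $L(x)=\exp(\sqrt{\log x\log\log x})$. We show that merging an instance with periods at least $m$ and density at most 1 down to $k$ jobs can force its density up by $L(m/k)^{1-o(1)}/m$, as $m/k\to\infty$. We give an algorithm that matches this bound whenever $k\ge L(m/k)^{1+\gamma}$ for a fixed $\gamma>0$. For fixed $\delta>0$ and large $m$, a constant number of jobs can be reached with an increase of at most $m^{-1+\delta}$. Finally, for small $\eps\ge 1/m$, any proof of the density bound $1-\eps$ that merges pairs of jobs until it reaches a finite list of solved instances needs $2^{\Omega(1/\eps)}$ of them, however the list is pruned by unfolding.
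\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

A pinwheel instance $A=(a_1,\dots,a_n)$ is a list of positive job periods. It is schedulable if we can perform at most one job per day so that any $t$ consecutive days contain job $i$ at least $\lfloor t/a_i\rfloor$ times. For integer periods, this says that job $i$ occurs in every window of $a_i$ days. A schedulable instance has density $D(A):=\sum_i 1/a_i$ at most 1. Let $G(m)$ be the supremum of the numbers $d$ for which all integer instances with periods at least $m$ and density at most $d$ are schedulable.

Mishra, Rho, and Kleinberg \cite{mrk} proved $G(4)\ge0.84$ and proposed two tools for larger $m$: an unfolding operation, and a fast solver based on partitioning. Both rest on one step. We may replace $q$ jobs of period at least $a$ by a single job of period $a/q$, whose days they share in round robin. We call this a \emph{merge of size $q$}.

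Repeated merges form trees. In a finite rooted tree, define the \emph{index} of a node as the product of the numbers of children of its proper ancestors. We say that $A$ \emph{folds into} $B$ if we can give each job $b$ of $B$ a tree and place the jobs of $A$ on distinct leaves so that the following holds. If a job of period $a$ is on a leaf of index $n$ in the tree of $b$, then its \emph{served period} $a':=bn$ is at most $a$. Leaves may be unused. The fold has \emph{merge sizes at most $y$} if no node has more than $y$ children, and its \emph{cost} is $D(B)-D(A)$.

Folding is transitive, and it includes lowering a period. If $B$ is schedulable, then so is $A$ \cite{kawamura}. We ask one question about each tool.

The fast solver looks for a fold with few jobs and low cost, and then searches for a schedule of the result. How good can such a fold be? Let $\Delta(m,k)$ be the supremum, over integer instances with periods at least $m$ and density at most 1, of the infimum cost of a fold into at most $k$ jobs.

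Unfolding shortens the list of instances that a proof must solve. How short can the list be? An \emph{$(m,\eps)$-certificate} is a set of instances of density at most 1 such that every integer instance with periods at least $m$ and density at most $1-\eps$ folds into one of them. If all its members are schedulable, it proves $G(m)\ge1-\eps$.

Logarithms without a base are natural, and $L(x):=\exp(\sqrt{\log x\log\log x})$.

\subsection{Related Work}

Kawamura proved that density $5/6$ always suffices \cite{kawamura}. The bound of \cite{mrk} has since been sharpened to $G(4)=17/20$, and $G(5)=13/15$ is also known \cite{arisan,fgow}. The proofs in \cite{kawamura,mrk,fgow} all use finite certificates with merges of size 2. (A cyclic word in \cite{fgow} corresponds to the instance whose periods are the reciprocals of its letter frequencies.) We know of no earlier lower bound on the size of such certificates.

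For large $m$, the bound $1-G(m)=O(1/\sqrt m)$ \cite{perpetual,covering} was recently improved by Fetik \cite[Theorem 1]{fetik}, who showed that
\begin{equation}\label{eq:fetik}
\frac{c\log m}{m(\log\log\log m)^2}\le 1-G(m)\le\frac{C\log^3m}{m}
\end{equation}
for constants $c,C>0$ and all large $m$. His schedules come from adjusting the phases of periodic visits. Our results show that folding to a small instance cannot reach these densities. We use \eqref{eq:fetik} only in Corollaries \ref{cor:solver} and \ref{cor:cert}.

Two earlier constructions give folds with few jobs. Kawamura's fold reaches $k$ jobs at cost $O(1/k)$. The construction of G\k{a}sieniec et al.\ \cite{perpetual} amounts to a fold into one job with a density loss of $O(1/\sqrt m)$. Schedules described by a single tree also appear in work on perfectly periodic scheduling \cite{bnp}. For $k=\sqrt m$, both constructions lose about $m^{-1/2}$, whereas we show that the right loss is $L(m)^{1/\sqrt2+o(1)}/m$.

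The function $L$ comes from a problem of Erd\H{o}s and Stein: how many disjoint arithmetic progressions can have distinct moduli at most $x$? Building on Croot \cite{croot}, de la Bret\`eche, Ford, and Vandehey \cite{bfv} placed the answer between $xL(x)^{-1+o(1)}$ and $xL(x)^{-\sqrt3/2+o(1)}$, and conjectured that the former is correct. We understand that a proof of their conjecture was announced in 2026, but we do not use it.

Two of our lemmas come from this line of work. Lemma \ref{lem:tree} is the special case of the conjecture for trees, which we prove by a short version of the descent in \cite{bfv}. Lemma \ref{lem:primes} adapts their construction from primes of geometrically increasing size. The main new step is an algorithm which uses these products to fold an \emph{arbitrary} instance completely.

\subsection{Contribution}

We prove a lower bound for each of the two tools, along with upper bounds showing when they are tight. All the results are asymptotic, and our constants are too weak to constrain the computations for $m\le 10$. Specifically, we
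\begin{enumerate}
\item Show that, as $m/k\to\infty$,
\[
\Delta(m,k)=\frac{L(m/k)^{1+o(1)}}{m}
\]
provided $k\ge L(m/k)^{1+\gamma}$ for a fixed $\gamma>0$. The lower bound does not need this proviso (Theorems \ref{thm:lower} and \ref{thm:upper}). With \eqref{eq:fetik}, it gives schedulable instances all of whose schedulable folds keep $m^{1-o(1)}$ jobs.
\item Show that for every $\delta>0$ there is a constant $k$ with $\Delta(m,k)\le m^{-1+\delta}$ for large $m$ (Theorem \ref{thm:constant}). Consequently, for large $m$, density $1-m^{-1+\delta}$ allows a schedule in which the waiting times of each job vary by only a constant depending on $\delta$.
\item Show that, for small $\eps\ge1/m$, certificates with merges of size 2 have $2^{\Omega(1/\eps)}$ members. This is tight when $\eps\ge8/m$ and $\eps>2(1-G(m))$. Allowing larger merges of bounded size weakens the bound on the exponent by only a power of $\log m$ (Theorems \ref{thm:cert} and \ref{thm:certupper}).
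\end{enumerate}

\section{A Lower Bound for Partitioning}

\subsection{Proof}

We begin with three facts that are used throughout the paper. The first holds because the reciprocals of the leaf indices of a tree sum to 1.

\begin{fact}\label{fact:cost}
In a fold of $A$ into $B$, the jobs placed in the tree of $b$ have total density at most $1/b$. The cost of the fold is at least $\sum_{a\in A}(1/a'-1/a)$.
\end{fact}

\begin{fact}[Kawamura \cite{kawamura}]\label{fact:normal}
An instance with periods at least $m$ folds into one with periods in $[m,2m]$, using merges of size 2, at cost at most $1/(2m)$.
\end{fact}

To see this, merge the two largest periods as long as both exceed $2m$, and then lower a last oversized period to $2m$. The costs telescope.

Let $\pi(y)$ be the number of primes up to $y$, and let $H_y:=2(\log_2 4m)^{\pi(y)-1}$.

\begin{fact}\label{fact:smooth}
Let $m,y\ge2$ and $b\ge1/2$. At most $H_y$ integers $n$ with no prime factor above $y$ satisfy $bn\in[m/2,2m)$.
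\end{fact}

Indeed, $n<4m$, so each odd prime has at most $1+\log_3 4m\le\log_2 4m$ possible exponents. Once these are fixed, there are at most two choices for the power of 2.

Call an instance \emph{spread} if it has density at most 1 and contains at least $m/3$ distinct integer periods in $[m,2m)$. The basic example is $(m,m+1,\dots,2m-1)$. A cheap fold of a spread instance must use many different served periods.

\begin{lemma}\label{lem:spread}
Let $d\ge1$. If a fold of a spread instance uses at most $d$ distinct served periods in $[m/2,2m)$, then its cost is at least $\lfloor m/(6d)\rfloor/(24m)$.
\end{lemma}

\begin{proof}
Let $w=\lfloor m/(6d)\rfloor$. If $a\in[m,2m)$ and $a-a'<w$, then $a'\in[m/2,2m)$. Each such value of $a'$ accounts for at most $w$ integers $a$. So at least $m/3-dw\ge m/6$ jobs with periods in $[m,2m)$ have $a-a'\ge w$. Each contributes at least $w/(4m^2)$ to the sum in Fact \ref{fact:cost}.
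\end{proof}

On the other hand, a tree cannot supply many different indices.

\begin{lemma}\label{lem:tree}
As $X\to\infty$, every tree has at most $X/L(X)^{1-o(1)}$ distinct leaf indices in $[1,X]$, uniformly over trees.
\end{lemma}

\begin{proof}
Contracting nodes with one child and inserting intermediate levels, we may assume that every internal node has a prime number of children. This does not change the leaf indices. Write $\ell=\log X$, $L=L(X)$, and $z=\sqrt\ell/\log\ell$. Call a prime \emph{large} if it exceeds $2z$. Let $\nu(n)$ count the large prime factors of $n$ with multiplicity, and let $s(n)$ be what remains of $n$ when they are removed.

We need two counting estimates. Since $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$, Mertens' theorem gives
\[
\sum_{n\le X}\frac{z^{\nu(n)}}{n}\le\prod_{p\le2z}\Big(1-\frac1p\Big)^{-1}\prod_{2z<p\le X}\Big(1-\frac zp\Big)^{-1}=:E=e^{O(\sqrt\ell)}=L^{o(1)}.
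\]
Therefore, for all $Y\le X$ and $i\ge0$,
\begin{equation}\label{eq:count}
\#\{n\le Y:\nu(n)=i\}\le YEz^{-i}.
\end{equation}
Also, $s(n)$ takes at most $(1+\log_2X)^{2z}=L^{o(1)}$ values for $n\le X$. So at most $XL^{-2+o(1)}$ integers $n\le X$ have $s(n)>L^2$.

Let $d$ be the number of distinct leaf indices in $[1,X]$. We may assume $d\ge X/L$. Discard the indices with $s(n)>L^2$, and of the rest keep those with the most common value of $\nu(n)$, say $r$. Mark one leaf for each kept index. For large $X$, the number of marked leaves is $d_0\ge d/(2+2\log_2X)$.

Now walk down from the root, always choosing a child whose subtree has the most marked leaves. A node of index $v$ on this walk has at least $d_0/v$ marked leaves in its subtree. In particular, the walk ends at a marked leaf of some index $n_0\ge d_0$.

Let $p_1,\dots,p_r$ be the large numbers of children met on the walk, in order, and let $v_j$ be the index of the node where $p_j$ is met. The marked leaves below that node have distinct indices $v_jp_jn$, where $n\le X/(v_jp_j)$ and $\nu(n)=r-j$. By \eqref{eq:count},
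\[
\frac{d_0}{v_j}\le\frac{XE}{v_jp_j}\,z^{-(r-j)}.
\]
In other words, $p_j\le Rz^{-(r-j)}$, where $R=XE/d_0\ge1$. Multiplying these bounds,
\[
\log d_0\le\log n_0\le2\log L+\sum_{i=0}^{r-1}(\log R-i\log z)\le2\log L+\log R+\frac{(\log R)^2}{2\log z}.
\]
Here $\log d_0=(1-o(1))\ell$, both $\log L$ and $\log R$ are $o(\ell)$, and $2\log z=(1-o(1))\log\ell$. Hence $(\log R)^2\ge(1-o(1))\ell\log\ell$, that is, $R\ge L^{1-o(1)}$. Since $d\le d_0L^{o(1)}=XL^{o(1)}/R$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:lower}
As $m/k\to\infty$, every fold of a spread instance into at most $k$ jobs costs at least $L(m/k)^{1-o(1)}/m$. In particular, $\Delta(m,k)\ge L(m/k)^{1-o(1)}/m$.
\end{theorem}

\begin{proof}
Write $X=m/k$ and $L=L(X)$, and let $B$ be the folded instance. Since $L\le m$, we may assume that the cost is at most 1, so $D(B)\le2$. A served period below $2m$ in the tree of $b$ comes from a leaf index at most $2m/b$.

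The jobs $b$ with $2m/b\le X/L$ together supply at most $kX/L=m/L$ such periods. Since $L(X/L)=L^{1-o(1)}$, Lemma \ref{lem:tree} shows that each other job $b$ supplies at most $(2m/b)/L^{1-o(1)}$. Summing with $\sum1/b\le2$, there are at most $m/L^{1-o(1)}$ distinct served periods below $2m$. Lemma \ref{lem:spread} completes the proof.
\end{proof}

\subsection{Consequences for the Fast Solver}

The theorem applies to every partition filter and ordering rule, with merges of any size and depth and with arbitrary fractional periods.

\begin{corollary}\label{cor:solver}
For all large $m$, there is a schedulable integer instance with periods in $[m,2m)$ such that every schedulable instance it folds into has more than $m\exp(-(\log\log m)^2)$ jobs.
\end{corollary}

\begin{proof}
Add copies of $m$ to $(m,\dots,2m-1)$ for as long as the density stays strictly below $1-C\log^3m/m$. The result is spread, and it is schedulable by \eqref{eq:fetik}. A fold into a schedulable instance costs $O(\log^3m/m)$. If it had $k$ jobs with $m/k\ge\exp((\log\log m)^2)$, then $L(m/k)$ would exceed every fixed power of $\log m$, contradicting Theorem \ref{thm:lower}.
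\end{proof}

The solver of \cite{mrk} measures its search space by the product of the folded periods. For $k$ jobs of total density at most 1, this product is at least $k^k$ by the AM--GM inequality. On the instances above, it therefore remains at least $\exp(m^{1-o(1)})$.

That solver uses only merges of size 2, 3, and 5. For small $k$, this restriction is much more expensive than Theorem \ref{thm:lower} requires.

\begin{corollary}\label{cor:bounded}
If $k\le m/(6H_y)$, then every fold of a spread instance into at most $k$ jobs with merge sizes at most $y$ costs at least $1/(288kH_y)$. For $y=5$, this is $\Omega(1/(k\log^2m))$.
\end{corollary}

\begin{proof}
We may again assume $D(B)\le2$, so all periods of $B$ are at least $1/2$. By Fact \ref{fact:smooth}, Lemma \ref{lem:spread} applies with $d=kH_y$, and $\lfloor m/(6d)\rfloor\ge m/(12d)$.
\end{proof}

\section{A Matching Partitioning Algorithm}

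\subsection{Implementation}

The algorithm works in rounds. Each round takes a set $T$ of integers that merge well with each other and looks for a real number $b$ such that many periods lie just above $bT$. It then folds a large share of those jobs into one.

We first measure how well a set merges. Let $P(n)$ be the largest prime factor of $n$. For a finite set $T$ of positive integers, let $\overline T$ consist of the integers greater than 1 obtained from members of $T$ by applying $n\mapsto n/P(n)$ zero or more times. Define
\[
W(T):=\sum_{n\in\overline T}\frac{P(n)}{n}.
\]
If $T$ has a member greater than 1, then $\overline T$ contains a prime, so $W(T)\ge1$.

\begin{lemma}\label{lem:pack}
Let $b,\eta>0$, and suppose that every period of $A$ lies in $[bn,(1+\eta)bn]$ for some $n\in T$. Then some sublist $A'$ with $D(A')\ge D(A)-W(T)/b$ folds into at most one job at cost at most $\eta D(A')$.
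\end{lemma}

\begin{proof}
Lower each period to its value $bn$. Go through $n\in\overline T$ in decreasing order. Merge the current jobs of period $bn$ in groups of $P(n)$, producing jobs of period $bn/P(n)$, and set aside the fewer than $P(n)$ jobs that are left over. At the end, all jobs not set aside have period $b$, and we merge them into one. Let $A'$ consist of the original jobs inside it.

The jobs set aside have total density at most $W(T)/b$, and the original jobs inside them have no more than that. Merging equal periods preserves density, so the only cost for $A'$ comes from the initial lowering.
\end{proof}

For example, take $T=\{6,10\}$, $b=2$, and $A=(12,12,13,20,20,21,21,22)$. After lowering, the five 20's merge into a 4, as do the three 12's. The two 4's then merge into a 2.

We want $T$ to be dense, so that it catches many jobs, and $W(T)$ to be small. The next lemma balances these goals.

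\begin{lemma}\label{lem:primes}
There is a constant $Y_0\ge2$ and, for each real $Y\ge Y_0$, a nonempty set of integers $T_Y\subseteq[Y,2Y)$ such that $Y\,W(T_Y)/|T_Y|\le L(Y)^{1+o(1)}$ as $Y\to\infty$.
\end{lemma}

\begin{proof}
Write $\ell=\log Y$ and $L=L(Y)$. Let $r=\lfloor2\sqrt{\ell/\log\ell}\rfloor$, and define $z$ by $2^rz^{r(r+1)/2}=Y$. Then $\log z=\frac12(1+O(1/r))\log\ell$, so $z=(1+o(1))\sqrt\ell$. It follows that $z^r$ and $(r\log z)^r$ are both $L^{1+o(1)}$, while $e^{O(r)}$, $e^z$, and $\ell$ are all $L^{o(1)}$.

For $1\le i<r$, let $I_i$ be the set of primes in $[z^i,2z^i)$, and let $\sigma_i=\sum_{p\in I_i}1/p$. By the prime number theorem, for large $Y$,
\[
\frac{1}{2i\log z}\le\sigma_i\le\frac1i.
\]
Let $T_Y$ consist of the products $vp$, where $v=p_1\cdots p_{r-1}$ with $p_i\in I_i$, and $p$ is a prime in $[Y/v,2Y/v)$. The choice of $z$ gives $2z^r<p<2^{r+1}z^r$. So $p_1<\dots<p_{r-1}<p$, and different choices give different products. Using the prime number theorem again,
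\[
|T_Y|\ge\sum_v\frac{Y}{2v\ell}=\frac{Y}{2\ell}\,\sigma_1\cdots\sigma_{r-1}\ge\frac{Y}{L^{1+o(1)}}.
\]
The set $\overline{T_Y}$ consists of $T_Y$ and the products $p_1\cdots p_j$ with $1\le j<r$. The products with $j$ factors contribute at most $2z^j\sigma_1\cdots\sigma_j\le2z^j/j!$ to $W(T_Y)$. Therefore
\[
W(T_Y)\le2e^z+|T_Y|\,\frac{2^{r+1}z^r}{Y}.
\]
Multiplying by $Y/|T_Y|$ proves the lemma.
\end{proof}

Algorithm \ref{algo:main} uses the sets $T_Y$ with $Y$ proportional to the density that remains.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Partitioning with Large Merges.}\label{algo:main}
\KwIn{an instance $A$ with periods at least $m$, and parameters $K$ and $R$}
Fold $A$ into $[m,2m]$ using Fact \ref{fact:normal}\;
\While{$Y:=mD(A)/K$ is at least $Y_0$}{
$\eta\gets24R/(KY)$\;
Among the numbers $a/n$ with $a\in A$ and $n\in T_Y$, choose $b$ to maximize the density of the jobs with periods in $\bigcup_{n\in T_Y}[bn,(1+\eta)bn]$\;
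Apply Lemma \ref{lem:pack} to those jobs, output the merged job, and delete $A'$ from $A$\;
}
Output the jobs that remain in $A$\;
\end{algorithm}

\subsection{Results}

\begin{theorem}\label{thm:upper}
Fix $\gamma>0$. If $m/k\to\infty$ and $k\ge L(m/k)^{1+\gamma}$, then $\Delta(m,k)\le L(m/k)^{1+o(1)}/m$.
\end{theorem}

\begin{proof}
Let $X=m/k$, and run Algorithm \ref{algo:main} with
\[
K=\frac{k}{\log^2X},\qquad R=\sup_{Y_0\le Y\le2X\log^2X}\frac{Y\,W(T_Y)}{|T_Y|}.
\]
Lemma \ref{lem:primes} gives $R\le L(X)^{1+o(1)}$, so $K\ge48R$ for large $X$. The density is at most 2 after the first line, so every $Y$ used by the algorithm is in the range defining $R$.

Consider a round that starts with density $\rho=KY/m$ and ends with density $\rho'$. Write $T=T_Y$ and $W=W(T)$. Since $\eta\le1/(2Y)$, the intervals $[n,(1+\eta)n]$ for $n\in T$ are disjoint.

Suppose for the moment that $b$ is drawn from $[m/(4Y),2m/Y]$ with $\log b$ uniform. A period $a\in[m,2m]$ lies in $[bn,(1+\eta)bn]$ exactly when
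\[
b\in\Big[\frac{a}{(1+\eta)n},\frac an\Big].
\]
This interval is inside the range of $b$, so it has probability $\log(1+\eta)/\log8\ge\eta/3$. For fixed $a$, these events are disjoint. Thus some $b$ catches jobs of total density at least
\[
\frac{\rho\eta|T|}{3}=\frac{8R|T|}{m}\ge\frac{8YW}{m}.
\]
Raising $b$ to the nearest number of the form $a/n$ loses none of these jobs, so the algorithm's choice does at least as well. Its choice also has $W/b\le4YW/m$. By Lemma \ref{lem:pack},
\[
\rho-\rho'\ge\frac{4YW}{m}\ge\frac{4\rho}{K},
\]
and the cost of the round is at most
\[
\eta(\rho-\rho')=\frac{24R}{m}\cdot\frac{\rho-\rho'}{\rho}.
\]

Every round starts with $\rho\in[Y_0K/m,2]$, and the endpoints of this range have ratio at most $X^2$. Since $\rho'\le e^{-4/K}\rho$, there are at most $1+(K/2)\log X$ rounds, each producing one job. The jobs left at the end have periods at most $2m$ and total density below $Y_0K/m$, so there are fewer than $2Y_0K$ of them. For large $X$, the output has at most $k$ jobs.

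Finally, $(\rho-\rho')/\rho$ is at most 1 in the last round and at most $\log(\rho/\rho')$ in the others. The total cost is therefore at most
\[
\frac1{2m}+\frac{24R}{m}(1+2\log X)\le\frac{L(X)^{1+o(1)}}{m}.\qedhere
\]
\end{proof}

\subsubsection{Constantly Many Jobs}

To finish in a constant number of rounds, each round must catch almost every job. For this we use a theorem on gaps between smooth numbers.

\begin{fact}[Heath-Brown {\cite[Theorem 2]{hb}}]\label{fact:hb}
Fix $\kappa>0$, and let $n_1<n_2<\cdots$ be the positive integers with no prime factor above $x^\kappa$. Then $\sum_{n_i\le x}(n_{i+1}-n_i)^{3/2}=O_\kappa(x^{1+\kappa})$.
\end{fact}

\begin{theorem}\label{thm:constant}
For each $\delta\in(0,1)$ there is $k=O(\delta^{-2})$ such that $\Delta(m,k)\le m^{-1+\delta}$ for all large $m$.
\end{theorem}

\begin{proof}
Let $\kappa=\delta/8$, and fold the instance into $[m,2m]$. While the remaining density $\rho$ is at least $m^{\kappa-1}$, perform the following round.

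Define $x$ by $x^{1+3\kappa}=\rho m$, so that $m^{\kappa/2}\le x\le2m$. Let $T$ be the set of positive integers up to $x$ with no prime factor above $x^\kappa$. Then $W(T)\le x^\kappa(1+\log x)$. By Fact \ref{fact:hb}, the gaps longer than $h=x^{4\kappa}$ that begin at members of $T$ have total length $O(x^{1+\kappa}/\sqrt h)=O(x^{1-\kappa})$.

Draw $1/b$ uniformly from $[x/(4m),x/(2m)]$. For each period $a$, the number $a/b$ is uniform on a subinterval of $[x/4,x]$ of length at least $x/4$. So with probability $1-O(x^{-\kappa})$, some $n\in T$ satisfies $n\le a/b\le n+h$. In that case $n\ge x/8$, and hence $a\in[bn,(1+\eta)bn]$ with $\eta=8h/x$.

Fix a $b$ for which the jobs not caught in this way have density $O(\rho x^{-\kappa})$, and apply Lemma \ref{lem:pack} to the others. Since $1/b\le x/m=\rho x^{-3\kappa}$, the density remaining after the round is at most
\[
O(\rho x^{-\kappa})+\rho x^{-2\kappa}(1+\log x)\le\rho x^{-\kappa/2}\le\rho m^{-\kappa^2/4}
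\]
for large $m$. The round costs at most $\eta\rho=8x^{7\kappa}/m$.

There are at most $1+4/\kappa^2$ rounds. Afterwards, lower all remaining periods to $m$ and merge them into one job, at cost at most $m^{\kappa-1}$. We have produced at most $2+4/\kappa^2$ jobs, and the total cost is $O_\kappa(m^{7\kappa-1})$, which is below $m^{\delta-1}$ for large $m$.
\end{proof}

\subsubsection{Scheduling Without Search}

A folded instance of density close to 1 need not be schedulable. We avoid this difficulty by reserving a few days before folding. Write $A-k$ for the instance obtained by subtracting $k$ from every period of $A$.

\begin{lemma}\label{lem:queue}
Let $A$ be an integer instance with periods greater than $k$. If $A-k$ folds into an instance $B$ with at most $k$ jobs and density at most 1, then $A$ has a schedule in which any two gaps between consecutive occurrences of the same job differ by less than $2k$.
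\end{lemma}

\begin{proof}
We use the standard busy period argument for queues. Each job $b$ of $B$ makes requests at the real times $b,2b,3b,\dots$. On each day $t=1,2,\dots$, we serve the oldest unserved request made by time $t$, if there is one.

Suppose a request made at time $u$ is served on day $t$. Let $t_0<t$ be the last idle day, counting day 0 as idle. All requests served on days $t_0+1,\dots,t$ were made in $(t_0,u]$, so
\[
t-t_0<\sum_{b\in B}\Big(\frac{u-t_0}{b}+1\Big)\le u-t_0+k.
\]
Thus $u\le t<u+k$.

Pass the requests of $b$ down its tree, with each node using round robin among its children. A job with original period $a$ and served period $a'\le a-k$ receives requests exactly $a'$ apart, starting by time $a'$. So it first occurs before day $a$, and all its gaps lie strictly between $a'-k$ and $a'+k\le a$.
\end{proof}

This gives a solver with no search phase, and we can locate the density at which it stops working.

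\begin{corollary}\label{cor:nosearch}
Fix $\gamma,\delta\in(0,1)$, let $m$ be large, and consider integer instances $A$ with periods at least $m$.
\begin{enumerate}
\item If $D(A)\le1-L(m)^{1+\gamma}/m$, then Lemma \ref{lem:queue} applies to $A$ for some $k$.
\item For some $A$ with $D(A)\le1-L(m)^{1-\gamma}/m$, it applies for no $k$.
\item If $D(A)\le1-m^{-1+\delta}$, then $A$ has a schedule in which the gaps of each job differ by $O(\delta^{-2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $k\le m/2$ we have $D(A-k)\le D(A)+2k/m$. Part 1 follows by applying Theorem \ref{thm:upper} to $A-k$ with $k=\lceil L(m)^{1+\gamma/2}\rceil$. Part 3 follows in the same way from Theorem \ref{thm:constant} with $\delta/2$ in place of $\delta$.

For part 2, add copies of $m$ to $(m,\dots,2m-1)$ for as long as the stated density bound holds. Then $1-D(A)\le(L(m)^{1-\gamma}+1)/m$. If $L(m)\le k<m$, then $D(A-k)\ge D(A)+k/(4m)>1$. If $k<L(m)$, note that any fold of $A-k$ is also a fold of the spread instance $A$. With at most $k$ jobs, Theorem \ref{thm:lower} shows that it has density at least $D(A)+L(m)^{1-o(1)}/m>1$.
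\end{proof}

Schedulability at these densities already follows from \eqref{eq:fetik}. What parts 1 and 3 add is that the schedule can be built from a few trees and a queue, with nearly equal gaps.

\section{A Lower Bound for Unfolding}

\subsection{Proof}

The proof in \cite{mrk} raises its fold parameter in stages and unfolds only the lists that remain unsolved. The lists solved over all stages form a certificate with merges of size 2. To bound every certificate from below, we show that a single instance can cover only an exponentially small share of a suitable random family.

\begin{theorem}\label{thm:cert}
Let $y\ge2$ and $1/m\le\eps\le1/2$. Every $(m,\eps)$-certificate with merge sizes at most $y$ has at least $2^N$ members, where $N=\lfloor10^{-4}/(\eps H_y)\rfloor$.
\end{theorem}

\begin{proof}
We may assume $N\ge1$. Then $\eps\le10^{-4}$ and $N\le m/4$.

Draw $x_1,\dots,x_N$ independently and uniformly from the integers in $[m,2m)$. Build an instance $A$ from $N$ groups, where the jobs of group $j$ have period $x_j$. Add jobs one at a time, always to a group of least density, and stop just before the total density would exceed $1-\eps$. Then $D(A)>1-2\eps$. The group densities differ by at most $1/m$, so each is at least $1/(2N)-1/m\ge1/(4N)$.

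Fix an instance $B$ of density at most 1. It suffices to show that $A$ folds into $B$, with merge sizes at most $y$, with probability at most $2^{-N}$.

Let $\tau=32\eps$. For an integer $x\in[m,2m)$, let $\mu(x)$ be the total density of those $b\in B$ for which $bn\le x\le(1+\tau)bn$ for some $n$ with no prime factor above $y$. Call $x$ \emph{available} if $\mu(x)\ge1/(8N)$. By Fact \ref{fact:smooth}, each $b$ has at most $H_y$ relevant values of $n$, and each of these accounts for at most $2\tau m+1\le65\eps m$ integers $x$. So the average of $\mu$ is at most $65\eps H_y$. By Markov's inequality, each $x_j$ is available with probability at most
\[
520\,\eps H_yN\le\frac1{16}.
\]

Now suppose that $A$ folds into $B$ and that $x_j$ is not available. By Fact \ref{fact:cost}, the jobs of group $j$ with served period at least $x_j/(1+\tau)$ have total density at most $\mu(x_j)<1/(8N)$. The other jobs of the group have total density greater than $1/(8N)$, and each satisfies $1/a'-1/a>\tau/a$. So the group contributes more than $\tau/(8N)=4\eps/N$ to the cost.

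The cost is $D(B)-D(A)<2\eps$, so more than half of the $x_j$ must be available. This has probability at most $2^N16^{-N/2}=2^{-N}$, as required.
\end{proof}

\subsection{Tightness}

Since $H_2=2$, merges of size 2 require $2^{\Omega(1/\eps)}$ lists as $\eps\to0$. That many lists also suffice, as long as $1-\eps$ is not too close to the true threshold. The proof uses linear grouping from bin packing \cite{fl}.

\begin{theorem}\label{thm:certupper}
If $8/m\le\eps\le1/2$ and $\eps>2(1-G(m))$, then there is an $(m,\eps)$-certificate with merges of size 2 consisting of at most $2^{48/\eps+2}$ schedulable integer instances.
\end{theorem}

\begin{proof}
Let $s=\lfloor\eps m/8\rfloor\ge\eps m/16$, and take an instance with periods at least $m$ and density at most $1-\eps$. Fold it into $[m,2m]$, which leaves at most $2m$ jobs. Lower each period to the nearest number $m+js$ with $j$ an integer, at total cost at most $2s/m$.

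Sort the periods in increasing order and cut them into blocks of $s$, the last possibly shorter. Replace each block by $s$ copies of its smallest period. Each new block after the first has density at most that of the preceding old block, so this costs at most $s/m$.

The total cost is at most $4s/m\le\eps/2$. The result is thus an integer instance with periods at least $m$ and density at most $1-\eps/2<G(m)$, so it is schedulable. It is determined by a multiset of at most $2m/s+1$ values from a set of size at most $m/s+1$. There are at most $2^{3m/s+2}\le2^{48/\eps+2}$ such multisets.
\end{proof}

Combining the last two theorems with \eqref{eq:fetik} gives the size of a computer proof of the best known density bound, up to the constant in its gap.

\begin{corollary}\label{cor:cert}
Let $\eps=3C\log^3m/m$, with $C$ as in \eqref{eq:fetik}. As $m\to\infty$, the smallest certificate that proves $G(m)\ge1-\eps$ with merges of size 2 has $2^{\Theta(m/\log^3m)}$ members. With merges of size 2, 3, and 5, it still has $2^{\Omega(m/\log^5m)}$ members.
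\end{corollary}

\section{Conclusion}

We have shown that the worst-case cost of folding to $k$ jobs is $L(m/k)^{1+o(1)}/m$ when $m/k\to\infty$ and $k\ge L(m/k)^{1+\gamma}$. Large merges therefore allow a major improvement over the sizes used by the fast solver, but near the true density threshold some instances cannot be folded below $m^{1-o(1)}$ jobs. We have also shown that, with merges of size 2, no refinement of unfolding can bring a finite list of solved instances below exponential size in $1/\eps$.

For constant $k$, a gap remains between the lower bound $L(m)^{1-o(1)}/m$ and the upper bound of Theorem \ref{thm:constant}. It would also be interesting to know whether the lower bound extends from folds to all schedules in which the gaps of each job vary by a bounded amount.

\begin{thebibliography}{99}

\bibitem{arisan} Arisan, \emph{Kawamura's pinwheel density conjecture holds for smallest period at most five and fails from six}, preprint, as cited in \cite{fetik,fgow}.

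\bibitem{bnp} A. Bar-Noy, A. Nisgav, and B. Patt-Shamir, \emph{Nearly optimal perfectly periodic schedules}, Distributed Computing, 15 (2002), pp.~207--220.

\bibitem{bfv} R. de la Bret\`eche, K. Ford, and J. Vandehey, \emph{On non-intersecting arithmetic progressions}, Acta Arithmetica, 157 (2013), pp.~381--392.

\bibitem{croot} E. S. Croot III, \emph{On non-intersecting arithmetic progressions}, Acta Arithmetica, 110 (2003), pp.~233--238.

\bibitem{fl} W. Fernandez de la Vega and G. S. Lueker, \emph{Bin packing can be solved within $1+\eps$ in linear time}, Combinatorica, 1 (1981), pp.~349--355.

\bibitem{fetik} F. Fetik, \emph{Pinwheel density for large minimum periods and Bamboo Garden Trimming}, arXiv:2612.50834, 2026.

\bibitem{fgow} H. Fujiwara, G. Gutowski, K. Ouchi, and A. Wolff, \emph{A simple computer-assisted proof of sharp density bounds for real-period pinwheel scheduling}, arXiv:2611.10624, 2026.

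\bibitem{perpetual} L. G\k{a}sieniec, T. Jurdzi\'nski, R. Klasing, C. Levcopoulos, A. Lingas, J. Min, and T. Radzik, \emph{Perpetual maintenance of machines with different urgency requirements}, Journal of Computer and System Sciences, 139 (2024), 103476.

\bibitem{hb} D. R. Heath-Brown, \emph{The differences between consecutive smooth numbers}, Acta Arithmetica, 184 (2018), pp.~267--285; arXiv:1808.02947.

\bibitem{kawamura} A. Kawamura, \emph{Proof of the density threshold conjecture for pinwheel scheduling}, in Proceedings of STOC 2024, pp.~1816--1819; full version arXiv:2606.27104.

\bibitem{covering} A. Kawamura, Y. Kobayashi, and Y. Kusano, \emph{Pinwheel covering}, in Algorithms and Complexity, Springer, 2025, pp.~185--199.

\bibitem{mrk} A. Mishra, P. Rho, and R. Kleinberg, \emph{Improving pinwheel density bounds for small minimums}, arXiv:2508.18422, 2025.

\end{thebibliography}

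\end{document}
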